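\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of Geometric Convergence\\ for Cost-Aware Greedy Coresets on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a function on a graph is costly to observe, its mean has to be estimated from a few weighted vertices. Vahidian, Mirzasoleiman and Cloninger select these vertices by a cost-aware form of greedy geodesic ascent, and their main theorem bounds the error for smooth functions by a geometrically decaying quantity. Their proof imports an alignment estimate of Campbell and Broderick, derives a sublinear rate, and upgrades it by a limiting argument. We give a self-contained proof of about one page in which every iteration contracts the residual by an explicit factor. It rests on the fact that a vector with nonnegative sum has at least half of its $\ell_1$ norm on its positive coordinates. The implied constant becomes $2/\sqrt3$, and a short supplement recovers the rate constant of the original argument. We also show that the cost-aware step can create negative weights, a case the original proof overlooks, and that the bound holds if these weights are either kept or prevented.
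\end{abstract}

\section{INTRODUCTION}

Polling a social network, monitoring a region with sensors, and evaluating the loss of a graph neural network all require the average of a function over the vertices of a graph. Each observation has a price, and prices differ between vertices. One would therefore like a small and cheap weighted set of vertices, a \emph{coreset}, that reproduces the average of every smooth function.

Linderman and Steinerberger \cite{LS} reduced this task to making a weighted sum of random walk distributions nearly uniform. Vahidian, Mirzasoleiman and Cloninger \cite{VMC} build such a sum with an algorithm called SCGIGA. It follows the greedy iterative geodesic ascent (GIGA) of Campbell and Broderick \cite{CB}, but takes the cheapest vertex whose alignment with the target is at least $\kappa$ times the best available. Their main result \cite[Theorem 2]{VMC} is an error bound of order $(1-\kappa^2\epsilon^2)^{K/2}$ for a coreset of size $K$.

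The difficulty is to show that a well aligned vertex always exists. For this, \cite{VMC} relies on \cite[Lemma 3.6]{CB}, which gives two lower bounds on the alignment, both depending on the current error. The first is fed into a nonlinear recursion to obtain a sublinear rate. That rate is then substituted into the second, and geometric decay appears in the limit.

In this work, we replace those steps by one chain of norm inequalities, which bounds the alignment below by a constant at every iteration. The proof uses only orthogonal projection, the Cauchy--Schwarz inequality, and the diagonalization of a symmetric matrix. No lemma of \cite{VMC}, \cite{CB} or \cite{LS} is assumed.

Section \ref{related} credits earlier ideas. Sections \ref{framework} and \ref{optimization} fix the setting and the algorithm. Section \ref{theory} states the guarantees, and Section \ref{example} gives an example with a negative weight. Appendices \ref{aux} and \ref{mainproof} contain the whole proof of the main theorem. Appendices \ref{corproof} and \ref{propproof} prove two supplements on which it does not depend.

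\section{RELATED WORK}\label{related}

The closest analyses are \cite{VMC} and \cite{CB}, and we know of no other proof for SCGIGA. The exact recursion for the residual in Lemma \ref{step} is due to \cite{CB}; we rederive it by projection. The passage from the residual to the estimation error is the duality argument of \cite{LS}.

Our plan comes from matching pursuit. Mallat and Zhang \cite{MZ} obtained exponential decay in finite dimensions from a uniform lower bound on the correlation between the residual and the dictionary. Temlyakov \cite[Section 2.1]{Tem} gives this argument for weak greedy methods, including the one with free relaxation, which performs the same two-dimensional projection as SCGIGA. These methods maximize the \emph{absolute value} of a correlation, whereas SCGIGA needs a \emph{positive} correlation. One-sided selection is known to converge linearly for Frank--Wolfe under an interior point condition \cite{GM,BT}, and for nonnegative matching pursuit with corrective steps \cite{LTRJ}. Our Lemma \ref{align} can be read as an explicit interior point estimate in the spirit of Beck and Teboulle \cite{BT}, with the uniform weights as the interior point. What we add is the observation that this estimate takes one line for a random walk matrix and applies directly to every residual of SCGIGA.

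Later constructions for estimating means on graphs include the Leja sequences of Cloninger and Mhaskar \cite{CM} and the scalable greedy sampler of Shen and Cloninger \cite{SC}. They concern other algorithms and give other guarantees.

\section{GENERAL FRAMEWORK}\label{framework}

Let $G=(V,E)$ have $n$ vertices and a nonzero symmetric adjacency matrix $A$ with nonnegative entries. Write $D$ for the diagonal matrix of degrees, $d_{\max}$ for the largest degree, $\one$ for the all-ones vector, and $e_v$ for the coordinate vectors. Unmarked norms are Euclidean. We put $[y]=y/\|y\|$ for $y\ne0$ and, as in \cite{CB}, $[0]=0$.

\begin{definition}
The lazy random walk matrix is $P=I+(A-D)/d_{\max}$. For a fixed integer $\ell\ge1$ we set $Q=P^\ell$. We denote the columns of $Q$ by $Q_v$ and the smallest modulus of a nonzero eigenvalue of $Q$ by $\sigma$.
\end{definition}

\begin{definition}
For $0<\lambda\le1$, the space $P_\lambda$ is the span of the eigenvectors of $P$ whose eigenvalues have modulus at least $\lambda$. As in \cite{LS}, it carries the norm $\|f\|_{P_\lambda}=\|f\|$.
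\end{definition}

The matrix $Q$ is symmetric, has nonnegative entries, and satisfies $Q\one=\one$. Thus each column is a probability vector, $0<\|Q_v\|\le1$, and $0<\sigma\le1$. We use the unit vectors
\[
u=\one/\sqrt n,\qquad p_v=[Q_v].
\]
They lie in $\range Q$, and $\ip{u}{p_v}>0$ for every $v$.

\subsection{PROBLEM DEFINITION}

Given costs $C:V\to\mathbb R_+$, we look for weights $w$ with a small, cheap support $S$ such that $\sum_{s\in S}w_sf(s)$ is close to $\mu_f=\frac1n\sum_{v}f(v)$ for all $f\in P_\lambda$. The algorithm pursues this by decreasing $\|Qw-\frac1n\one\|$.

\section{OPTIMIZATION ALGORITHM}\label{optimization}

Algorithm \ref{alg} is SCGIGA \cite[Algorithm 1]{VMC}, applied to $P^\ell$ as in the proof of their theorem. It maintains coefficients $z_k\in\mathbb R^V$, which determine an iterate and a residual:
\[
x_k=\sum_{v}z_{k,v}\,p_v,\qquad r_k=u-\ip{u}{x_k}x_k.
\]
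Ties are broken arbitrarily. Once $r_k=0$, the remaining iterations change nothing.

\begin{algorithm}[ht]
\caption{SCGIGA with slack $0<\kappa\le1$ and $m\ge1$ iterations}\label{alg}
\begin{algorithmic}[1]
\State $z_0\gets0$
\For{$k=0,\dots,m-1$}
\State $a_k\gets[r_k]$, and $a_{k,v}\gets[\,p_v-\ip{p_v}{x_k}x_k\,]$ for all $v\in V$
\State $i_k\gets$ a cheapest vertex $i$ with $\ip{a_k}{a_{k,i}}\ge\kappa\max_v\ip{a_k}{a_{k,v}}$
\State $\zeta_0\gets\ip{u}{p_{i_k}}$, \quad $\zeta_1\gets\ip{u}{x_k}$, \quad $\zeta_2\gets\ip{p_{i_k}}{x_k}$
\State $\delta_k\gets\dfrac{\zeta_0-\zeta_1\zeta_2}{(\zeta_0-\zeta_1\zeta_2)+(\zeta_1-\zeta_0\zeta_2)}$
\State $z_{k+1}\gets\dfrac{(1-\delta_k)z_k+\delta_ke_{i_k}}{\|(1-\delta_k)x_k+\delta_kp_{i_k}\|}$
\EndFor
\State \Return $w_v=\dfrac{\ip{u}{x_m}}{\sqrt n}\,\dfrac{z_{m,v}}{\|Q_v\|}$ for $v\in V$, and $S=\{v:w_v\ne0\}$
\end{algorithmic}
\end{algorithm}

The last line spells out, as in \cite[Section 3.4]{CB}, the final rescaling that \cite{VMC} abbreviates by $\beta$. It undoes the normalization of the columns and applies the optimal scalar, so that
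\begin{equation}\label{output}
\tfrac1n\one-Qw=r_m/\sqrt n.
\end{equation}

One point about $S$ needs care. In \cite{VMC} it is written as $\{v:w_v>0\}$, and the proof asserts that $\delta_k\in[0,1]$ for all $k$. On every run where that assertion holds, the two definitions agree. It always holds for $\kappa=1$, but it can fail for $\kappa<1$. Section \ref{example} shows that negative weights cannot then be discarded. One can keep them, as Algorithm \ref{alg} does, or prevent them by capping $\delta_k$ at $1$. We prove the bound for both choices.

\section{THEORETICAL ASPECTS}\label{theory}

Throughout, let
\[
\epsilon=\frac{\sigma}{2n},\qquad
\rho=\sqrt{1-\kappa^2\epsilon^2},\qquad
\eta=\sqrt{1-\kappa^2\max_{v\in V}\ip{p_v}{u}^2}.
\]

\begin{theorem}\label{main}
For any costs $C$ and any $0<\kappa\le1$, let $w$ and $S$ be the output of Algorithm \ref{alg} after $m$ iterations, and let $K=|S|$. Then every $f\in P_\lambda$ satisfies
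\[
\Big|\mu_f-\sum_{s\in S}w_sf(s)\Big|
\le\frac{\|f\|_{P_\lambda}}{\lambda^\ell}\,\frac{\eta\,\rho^{m-1}}{\sqrt n}
\le\frac{\|f\|_{P_\lambda}}{\lambda^\ell}\,\frac{\eta\,v_K}{\sqrt n},
\]
where $v_K=\rho^{K-1}\le\frac{2}{\sqrt3}(1-\kappa^2\epsilon^2)^{K/2}$.
\end{theorem}

Appendices \ref{aux} and \ref{mainproof} give the proof.

The outer inequality is \cite[Theorem 2]{VMC}, with the same $\eta$ and with explicit values for $\epsilon$ and the implied constant. Since $K\le n$, an unspecified graph-dependent constant would say little. For that reason we give an absolute constant, and also prove decay in the unbounded parameter $m$.

The proof has three ideas. First, the correlations of the residual with the columns of $Q$ have a nonnegative sum and cannot all be small, so one of them is large and positive. Second, the update is an orthogonal projection, so this correlation shortens the residual by Pythagoras' theorem. Third, a smooth function has the form $Qg$ with $g$ of controlled norm, which turns the residual into an error bound.

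The same guarantee is available when positive weights are required.

\begin{corollary}\label{positive}
Run Algorithm \ref{alg} with $\min\{\delta_k,1\}$ in place of $\delta_k$. Then $w_s>0$ for all $s\in S$, and with $K=|S|$ every $f\in P_\lambda$ satisfies
\[
\Big|\mu_f-\sum_{s\in S}w_sf(s)\Big|
\le\frac{\|f\|_{P_\lambda}}{\lambda^\ell}\,\frac{\eta}{\sqrt n}\,\rho^{\max\{K-1,\,m-n\}}.
\]
For $\kappa=1$ the cap is never active, so the unmodified algorithm has positive weights.
\end{corollary}

The proof is in Appendix \ref{corproof}. The case $\kappa=1$ is \cite[Corollary 3]{VMC}.

The theorem of \cite{VMC} asks only for some $\epsilon$, and we chose ours to keep the proof short. Their argument inherits a particular constant from \cite[Section 3.5]{CB}, namely\footnote{In \cite{CB}, the vector $-s$ ranges over the unit vectors in the cone generated by the $d_v$. Here $d_v=[Q_v-\frac1n\one]$ and $\sum_v(Q_v-\frac1n\one)=0$, so this cone is the whole subspace $\range Q\cap u^\perp$.}
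\[
\epsilon_*=\min\Big\{\max_v\ip{s}{d_v}\;:\;s\in\range Q,\ s\perp u,\ \|s\|=1\Big\},
\qquad d_v=[\,p_v-\ip{p_v}{u}u\,].
\]
This is defined when $Q$ has rank at least two; in rank one, the first iteration is already exact. The rate $\rho_*=\sqrt{1-\kappa^2\epsilon_*^2}$ can be recovered as well.

\begin{proposition}\label{sharp}
Suppose $Q$ has rank at least two. Then $\epsilon_*\ge\epsilon$, and Corollary \ref{positive} holds with $\rho_*$ in place of $\rho$. In the first inequality of Theorem \ref{main}, the factor $\rho^{m-1}$ may be replaced by $\rho_*^{\,m-m_0}$ whenever $m\ge m_0:=1+\lceil(\kappa\epsilon)^{-2}\ln n\rceil$.
\end{proposition}

The proof is in Appendix \ref{propproof}.

\section{AN EXAMPLE WITH A NEGATIVE WEIGHT}\label{example}

The assertion $\delta_k\le1$ in \cite{VMC} is taken from \cite[Lemma 3.4]{CB}, whose proof uses that the first vertex is the best aligned one. A cheap first vertex need not be.

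Let $V=\{1,2,3,4\}$, $0<t<1$ and $b=(1,t,-t,-1)^T$. Put $A_{ij}=(1-b_ib_j)/4$ for $i\ne j$ and $A_{ii}=0$. Then $d_{\max}=1$ and $P=(\one\one^T-bb^T)/4$. Take $\ell=1$, $\kappa=1/2$ and $C(v)=v$.

Since $\|Q_1\|^2\le1/2$, we have $\ip{u}{p_1}\ge1/\sqrt2>\kappa$, and vertex $1$ is chosen first. Next,
\[
Q_2=tQ_1+(1-t)\tfrac14\one,
\]
so $a_{1,2}=a_1$, while $a_{1,1}=0$. Vertex $2$ is therefore chosen second, with alignment $1$, and Lemma \ref{step} below gives $r_2=0$. By \eqref{output} and the linear independence of $Q_1$ and $Q_2$,
\[
w=\frac{1}{1-t}\,(-t,1,0,0)^T.
\]
These weights are exact on $P_\lambda$. If the negative one is discarded, the error for $f=\one$ is $t/(1-t)$ for every $m\ge2$. It does not decay with $m$, and it is unbounded as $t\to1$. Hence neither geometric decay in $m$ nor a bound with an absolute constant survives discarding.

\section{DISCUSSION AND CONCLUSIONS}

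The geometric convergence of SCGIGA follows from a contraction that is present at every iteration, so no preliminary sublinear rate is needed. The costs play no role in the proof, which covers any choice among the vertices that pass the $\kappa$ threshold. The graph need not be connected, and $P$ may be singular or have negative eigenvalues.

\begin{thebibliography}{99}\small
\bibitem{BT} A.~Beck and M.~Teboulle. A conditional gradient method with linear rate of convergence for solving convex linear systems. \emph{Math. Methods Oper. Res.}, 59:235--247, 2004.
\bibitem{CB} T.~Campbell and T.~Broderick. Bayesian coreset construction via greedy iterative geodesic ascent. In \emph{ICML}, 2018. arXiv:1802.01737.
\bibitem{CM} A.~Cloninger and H.~N. Mhaskar. A low discrepancy sequence on graphs. arXiv:2010.04227, 2020.
\bibitem{GM} J.~Gu\'elat and P.~Marcotte. Some comments on Wolfe's `away step'. \emph{Math. Programming}, 35:110--119, 1986.
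\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank--Wolfe optimization variants. In \emph{NIPS}, 2015.
\bibitem{LS} G.~C. Linderman and S.~Steinerberger. Numerical integration on graphs: where to sample and how to weigh. arXiv:1803.06989, 2018.
\bibitem{LTRJ} F.~Locatello, M.~Tschannen, G.~R\"atsch, and M.~Jaggi. Greedy algorithms for cone constrained optimization with convergence guarantees. In \emph{NIPS}, 2017. arXiv:1705.11041.
\bibitem{MZ} S.~Mallat and Z.~Zhang. Matching pursuits with time-frequency dictionaries. \emph{IEEE Trans. Signal Process.}, 41(12):3397--3415, 1993.
\bibitem{SC} Z.~Shen and A.~Cloninger. Scalable graph coreset selection via greedy sampling. arXiv:2607.27602, 2026.
\bibitem{Tem} V.~N. Temlyakov. Dictionary descent in optimization. arXiv:1511.01304, 2015.
\bibitem{VMC} S.~Vahidian, B.~Mirzasoleiman, and A.~Cloninger. Coresets for estimating means and mean square error with limited greedy samples. In \emph{UAI}, 2020. arXiv:1906.01021.
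\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}\label{aux}

\begin{lemma}\label{align}
If $a\in\range Q$ is a unit vector with $\ip{a}{u}\ge0$, then $\ip{a}{Q_v}\ge\epsilon$ for some $v\in V$.
\end{lemma}

\begin{proof}
The vector $y=Qa$ has coordinates $y_v=\ip{a}{Q_v}$, whose sum is $\ip{a}{\one}\ge0$. Since $a$ is a combination of eigenvectors of $Q$ with nonzero eigenvalues,
\[
\sigma\le\|y\|\le\sum_v|y_v|\le2\sum_v\max\{y_v,0\}\le2n\max_vy_v.\qedhere
\]
\end{proof}

\begin{lemma}\label{step}
Suppose that $x_k$ is zero or a unit vector, that $\ip{u}{x_k}\ge0$, and that $r_k\ne0$. Then iteration $k$ is well defined, $x_{k+1}$ is a unit vector with $\ip{u}{x_{k+1}}>0$, and
\[
\|r_{k+1}\|^2=(1-c_k^2)\,\|r_k\|^2,\qquad\text{where } c_k:=\ip{a_k}{a_{k,i_k}}\ge\kappa\epsilon.
\]
\end{lemma}

\begin{proof}
The residual $r_k$ lies in $\range Q$, is orthogonal to $x_k$, and has $\ip{r_k}{u}=\|r_k\|^2>0$. Lemma \ref{align} gives a vertex $v$ with $\ip{a_k}{Q_v}\ge\epsilon$. The vector $Q_v-\ip{Q_v}{x_k}x_k$ has that same inner product with $a_k$ and has norm at most $1$. Normalizing it gives $\ip{a_k}{a_{k,v}}\ge\epsilon$, so $c_k\ge\kappa\epsilon$ by the selection rule. In particular $a_{k,i_k}\ne0$, and hence $|\zeta_2|<1$.

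Write $p=p_{i_k}$ and
\[
y=\frac{(\zeta_1-\zeta_0\zeta_2)\,x_k+(\zeta_0-\zeta_1\zeta_2)\,p}{1-\zeta_2^2}.
\]
Then $\ip{y}{x_k}=\zeta_1$ and $\ip{y}{p}=\zeta_0>0$, so $y$ is nonzero and is the orthogonal projection of $u$ onto the span of $x_k$ and $p$. The denominator of $\delta_k$ equals $(\zeta_0+\zeta_1)(1-\zeta_2)>0$, so $(1-\delta_k)x_k+\delta_kp$ is a positive multiple of $y$. Thus $x_{k+1}=[y]$, $\ip{u}{x_{k+1}}=\|y\|>0$, and $r_{k+1}=u-y$. The orthogonal vectors $x_k$ and $a_{k,i_k}$ span the same space as $x_k$ and $p$, so
\[
r_{k+1}=r_k-\ip{r_k}{a_{k,i_k}}\,a_{k,i_k}.
\]
Taking squared norms finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{mainproof}

By induction from $x_0=0$, Lemma \ref{step} applies at every iteration with $r_k\ne0$. At the first one, $r_0=a_0=u$ and $a_{0,v}=p_v$. Hence $c_0\ge\kappa\max_v\ip{u}{p_v}$ and $\|r_1\|\le\eta$. Each later iteration multiplies the norm of the residual by at most $\rho$, so
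\begin{equation}\label{decay}
\|r_m\|\le\eta\,\rho^{m-1}.
\end{equation}

Expand $f=\sum_jb_jU_j$ in orthonormal eigenvectors of $P$ with eigenvalues $|\lambda_j|\ge\lambda$, and put $g=\sum_j\lambda_j^{-\ell}b_jU_j$. Then $f=Qg$ and $\|g\|\le\lambda^{-\ell}\|f\|$. By the symmetry of $Q$, the identity $Q\one=\one$, and \eqref{output},
\begin{equation}\label{dual}
\Big|\mu_f-\sum_{s\in S}w_sf(s)\Big|
=\big|\ip{\tfrac1n\one-w}{Qg}\big|
=\frac{|\ip{r_m}{g}|}{\sqrt n}
\le\frac{\|f\|_{P_\lambda}}{\lambda^\ell}\,\frac{\|r_m\|}{\sqrt n}.
\end{equation}
Together with \eqref{decay}, this is the first inequality. An iteration adds at most one vertex to the support, so $K\le m$, which gives the second. Finally, $\epsilon\le1/2$ implies $1/\rho\le2/\sqrt3$. \qed

\section{Proof of Corollary \ref{positive}}\label{corproof}

Consider an iteration that satisfies the hypotheses of Lemma \ref{step}. The numerator of $\delta_k$ is $\ip{r_k}{p_{i_k}}$, which is positive because $c_k>0$. The capped step therefore lies in $(0,1]$ and keeps the coefficients nonnegative.

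If $\delta_k\le1$, Lemma \ref{step} describes the step. If $\delta_k>1$, then $0\le\zeta_1<\zeta_0\zeta_2<\zeta_0$, and the capped step gives
\[
z_{k+1}=e_{i_k},\qquad x_{k+1}=p_{i_k},\qquad \|r_{k+1}\|^2=1-\zeta_0^2<1-\zeta_1^2=\|r_k\|^2.
\]
Call this a \emph{restart}. In both cases $x_{k+1}$ is a unit vector with $\ip{u}{x_{k+1}}>0$. By induction $w\ge0$, and the residual norm strictly decreases until it vanishes. Also $\delta_0=1$, so $\|r_1\|\le\eta$ as before.

We may assume $r_m\ne0$. We count the iterations after the first that are not restarts, much as one accounts for drop steps in \cite{LJ}. Each of them contracts the residual norm by a factor of at most $\rho$. There are at least $K-1$ of them, since a restart cannot increase the size of the support. There are also at least $m-n$ of them: by strict decrease, no vertex is twice the whole support, so at most $n-1$ restarts occur. The bound now follows from \eqref{dual}.

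For $\kappa=1$, the first vertex already has the smallest residual norm of any single vertex, so no restart can occur. \qed

\section{Proof of Proposition \ref{sharp}}\label{propproof}

Let $s\in\range Q$ be a unit vector orthogonal to $u$. Lemma \ref{align} gives $v$ with $\ip{s}{Q_v}\ge\epsilon$. Removing the $u$-component of $Q_v$ and normalizing gives $\ip{s}{d_v}\ge\epsilon$. Thus $\epsilon_*\ge\epsilon$.

We claim that $c_k\ge\kappa\epsilon_*$ whenever $k\ge1$, $r_k\ne0$, and $x_k$ has nonnegative entries. Write $x_k=u\cos\theta-s\sin\theta$ with $0<\theta<\pi/2$ and $s$ as above. Then
\[
a_k=u\sin\theta+s\cos\theta,\qquad s=a_k\cos\theta-x_k\sin\theta.
\]
Choose $v$ with $\ip{s}{d_v}\ge\epsilon_*$. Since $\ip{x_k}{p_v}\ge0$, the second identity gives $0<\ip{s}{p_v}\le\ip{a_k}{p_v}$. The pairs $(u,s)$ and $(x_k,a_k)$ are orthonormal bases of one plane. If $h$ is the distance from $p_v$ to that plane, then
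\[
\ip{a_k}{a_{k,v}}
=\frac{\ip{a_k}{p_v}}{\sqrt{\ip{a_k}{p_v}^2+h^2}}
\ge\frac{\ip{s}{p_v}}{\sqrt{\ip{s}{p_v}^2+h^2}}
=\ip{s}{d_v}\ge\epsilon_*,
\]
and the claim follows from the selection rule.

With the cap, every $x_k$ has nonnegative entries, so Appendix \ref{corproof} applies with $\rho_*$. Without the cap, \eqref{decay} gives $\|r_k\|\le\eta/\sqrt n\le1/\sqrt n$ for $k\ge m_0$. For these $k$, the vector $\ip{u}{x_k}x_k=u-r_k$ has nonnegative entries. Hence $\|r_m\|\le\eta\,\rho_*^{\,m-m_0}$ for $m\ge m_0$, and \eqref{dual} completes the proof. \qed

\end{document}
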